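# Convergence and sharp worst-case complexity of a Liu–Storey-type conjugate gradient method with standard Wolfe steps on bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abubakar et al. (2022) proved that their Liu–Storey-type method, NMLS, converges under the standard Wolfe line search if the initial level set is bounded, the gradient is Lipschitz continuous, and the directions satisfy $\sum\|d_k\|^{-2}=\infty$. We remove the last two hypotheses. For every continuously differentiable function with a bounded initial level set, $\liminf\|g_k\|=0$ under the standard Wolfe, Armijo, Armijo-like and exact line searches. If the gradient is also $\nu$-Hölder continuous with constant $L$ and the level set has diameter at most $D$, the worst-case number of standard Wolfe steps needed to reach $\|g_k\|\le\epsilon$ is $\exp(\Theta(D(L/\epsilon)^{1/\nu}))$ as $\epsilon\to0$. The lower bound holds in three variables, for all parameter values. For Lipschitz gradients and bounded level sets, strong Wolfe steps need only $O(\epsilon^{-4}+t\epsilon^{-8})$ iterations, where $t\ge0$ is the parameter of the method. Armijo-like steps need $O(\epsilon^{-2}+\sqrt t\,\epsilon^{-4})$ iterations on any function that is bounded below and has a globally Lipschitz gradient.

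**Mathematics Subject Classification:** 65K05, 90C26, 90C52, 90C60

**Keywords:** Unconstrained optimization, Conjugate gradient method, Line search, Global convergence, Worst-case complexity

## 1. Introduction

In this paper, we study whether, and how fast, the conjugate gradient (CG) method NMLS of Abubakar et al. (2022) approaches stationarity on nonconvex functions.

The problem is
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is continuously differentiable with gradient $g$. A CG method sets $x_{k+1}=x_k+s_k$ with $s_k=\alpha_kd_k$ and $\alpha_k>0$. We write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. For $0<\vartheta<\sigma<1$, the standard Wolfe conditions are
$$f(x_k+\alpha_kd_k)\le f(x_k)+\vartheta\alpha_kg_k^Td_k, \tag{1}$$
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2}$$
The strong Wolfe conditions replace (2) by $|g_{k+1}^Td_k|\le-\sigma g_k^Td_k$. For $\rho\in(0,1)$, the Armijo search takes the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ satisfying (1). The Armijo-like search (see Grippo and Lucidi, 1997) takes the largest such $\alpha_k$ satisfying
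$$f(x_k+\alpha_kd_k)\le f(x_k)-\vartheta\alpha_k^2\|d_k\|^2. \tag{3}$$
The exact search minimizes $f$ on the ray. The parameter of Liu and Storey (1991) is
$$\beta_k^{LS}=\frac{g_k^Ty_{k-1}}{-g_{k-1}^Td_{k-1}}.$$

Methods with this numerator can cycle without approaching a stationary point (Powell, 1984). Gilbert and Nocedal (1992) proved convergence for directions $-g_k+\beta_kd_{k-1}$ with $\beta_k\ge0$, assuming sufficient descent, Wolfe steps, a bounded level set, a Lipschitz gradient, and that $\beta_k$ is small after short steps. Dai et al. (2000) relaxed the descent requirement. Hager and Zhang (2005) and Li and Feng (2011) built sufficient descent into $\beta_k$. Another line of work also rescales the gradient term (Cheng, 2007; Dong et al., 2015; Aminifard and Babaie-Kafaki, 2019), and NMLS belongs to it. Li et al. (2022) treated non-Lipschitz gradients for a different modified method. Iteration bounds of order $\epsilon^{-2}$ are known for methods whose restart tests control the length of $d_k$ (Chan-Renous-Legoubin and Royer, 2022; Mohammad et al., 2026). NMLS has no such test.

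Abubakar et al. (2022) assume a bounded level set and a Lipschitz gradient. Their Theorem 2.6 gives $\liminf\|g_k\|=0$ for the Armijo-like search. Their Theorem 2.5 gives the same for the standard Wolfe search, provided that $\sum\|d_k\|^{-2}=\infty$. By the lemma of Zoutendijk (1970), every run with gradients bounded away from zero violates this proviso, so the theorem does not exclude such runs. The Gilbert–Nocedal theorem does not exclude them either. Under (2) the slope $g_k^Td_{k-1}$ may be large and positive, and then NMLS may use a large multiple of $g_k$ and a negative multiple of $d_{k-1}$. We know of no earlier result that settles convergence of NMLS in this case or bounds its iteration count.

We prove convergence on bounded level sets without the proviso and without Lipschitz continuity (Theorem 2.8). For Hölder gradients and standard Wolfe steps, we find the exact order of the logarithm of the worst-case iteration count (Corollary 2.9 and Theorem 3.1). For Lipschitz gradients, we show that the count becomes polynomial under the strong Wolfe and Armijo-like searches (Theorems 2.10 and 2.11). From Gilbert and Nocedal we take the idea that a bounded path cannot run straight for long. The new ingredient is Lemma 2.7, which allows sharp turns and charges each of them against the length of the direction.

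Section 2 contains the algorithm and the upper bounds, Section 3 the lower bound, and Section 4 the conclusions.

## 2. Algorithm and theoretical results

Fix $t\ge0$. NMLS uses $d_0=-g_0$ and, for $k\ge1$,
$$d_k=\begin{cases}-g_k,& g_k^Ty_{k-1}\le0,\\ -g_k+\beta_k^{LS}d_{k-1},& g_k^Ty_{k-1}>0,\ g_k^Td_{k-1}\le0,\\ -\gamma_kg_k+\beta_k^{MLS}d_{k-1},& g_k^Ty_{k-1}>0,\ g_k^Td_{k-1}>0,\end{cases} \tag{4}$$
where
$$\gamma_k=1+\frac{g_k^Td_{k-1}}{\|g_k\|^2}\beta_k^{LS},\qquad \beta_k^{MLS}=\Big(1-\frac{g_k^Ts_{k-1}}{-g_{k-1}^Td_{k-1}}\Big)\beta_k^{LS}-t\frac{\|y_{k-1}\|^2g_k^Ts_{k-1}}{(g_{k-1}^Td_{k-1})^4}.$$

> **Algorithm 1 (NMLS).** Choose $x_0$ and a tolerance $\epsilon\ge0$, and set $k=0$.
>
> **Step 1.** Stop if $\|g_k\|\le\epsilon$.
>
> **Step 2.** Form $d_k$ by (4), with $d_0=-g_0$.
>
> **Step 3.** Obtain $\alpha_k$ from the line search.
>
> **Step 4.** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

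Let $N(\epsilon)$ be the first $k$ with $\|g_k\|\le\epsilon$. We use the notation
$$u_k=\frac{d_k}{\|d_k\|},\quad \ell_k=\|s_k\|,\quad p_k=-g_k^Td_k,\quad w_k=-g_k^Tu_k,\quad a_k=\frac{\|d_k\|}{\|g_k\|^2},$$
and, for $k\ge1$,
$$\theta_k=\|u_k-u_{k-1}\|,\qquad c_k=\max\{g_k^Tu_{k-1},0\},\qquad b_k=\frac{\max\{g_k^Ty_{k-1},0\}}{w_{k-1}}.$$
Finally, put $M_k=0$ if $b_k=0$, and otherwise
$$M_k=\ell_{k-1}\Big(\frac{b_k}{p_{k-1}}+\frac{t\|y_{k-1}\|^2}{w_{k-1}p_{k-1}^3}\Big).$$

**Lemma 2.1.** *For any positive steplengths, and as long as the gradients are nonzero, $p_k\ge\|g_k\|^2$. Hence $a_k\ge1/w_k$. For $k\ge1$,*
$$d_k=-g_k+b_k\Big(u_{k-1}-\frac{c_kg_k}{\|g_k\|^2}\Big)-M_kc_ku_{k-1}, \tag{5}$$
$$p_k\ge\|g_k\|^2+M_kc_k^2,\quad\text{with equality if }g_k^Tu_{k-1}\ge0, \tag{6}$$
$$\|d_k\|\le\|g_k\|+b_k+M_kc_k,\qquad \theta_k\le\frac{2}{\|d_k\|}\Big(\|g_k\|+\frac{b_kc_k}{\|g_k\|}+M_kc_k\Big). \tag{7}$$
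*If $\|g_{k-1}\|,\|g_k\|>\epsilon>0$ and $K:=2\epsilon^{-2}+4t\epsilon^{-6}$, then*
$$\frac{b_k}{\|g_k\|^2}\le\frac{\|y_{k-1}\|}{\epsilon w_{k-1}},\qquad \frac{M_k}{\|g_k\|^2}\le\frac{\ell_{k-1}}{w_{k-1}}\Big(\frac2{\epsilon^2}+\frac{t\|y_{k-1}\|^2}{\|g_k\|^2p_{k-1}^3}\Big)\le\frac{K\ell_{k-1}}{w_{k-1}}. \tag{8}$$

**Proof.** We have $p_0=\|g_0\|^2$. Suppose $p_{k-1}\ge\|g_{k-1}\|^2$. Substituting $d_{k-1}=(p_{k-1}/w_{k-1})u_{k-1}$ into each case of (4) gives (5). Therefore
$$p_k=\|g_k\|^2+b_k(c_k-g_k^Tu_{k-1})+M_kc_k^2,$$
which proves (6) and completes the induction.

The vector in parentheses in (5) is $u_{k-1}$ or an orthogonal projection of it. This gives the first part of (7). For the second, put $e=d_k-b_ku_{k-1}$. Then $|\,\|d_k\|-b_k|\le\|e\|$, so $\theta_k\le2\|e\|/\|d_k\|$.

The bounds (8) follow from $b_k\le\|g_k\|\|y_{k-1}\|/w_{k-1}$, $p_{k-1}\ge\|g_{k-1}\|^2$ and
$$\|y_{k-1}\|\le\|g_k\|+\|g_{k-1}\|\le2\|g_k\|\|g_{k-1}\|/\epsilon.\qquad\square$$

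**Remark 2.2.** The sufficient descent property is Lemma 2.1 of Abubakar et al. (2022). Their proof discards the term $M_kc_k^2$ in (6). We use this term to control the turns of the path.

**Assumption 2.3.** The level set $\mathcal H=\{x:f(x)\le f(x_0)\}$ is bounded.

**Assumption 2.4** (used only for rates). For some $L>0$ and $\nu\in(0,1]$, $\|g(x)-g(\bar x)\|\le L\|x-\bar x\|^\nu$ for all $x,\bar x\in\mathcal H$.

Under Assumption 2.3, let $D$, $G$ and $\Delta$ be upper bounds for $\operatorname{diam}\mathcal H$, $\max_{\mathcal H}\|g\|$ and $f(x_0)-\min f$. Since $g$ is bounded and uniformly continuous on $\mathcal H$, for each $\tau>0$ we can fix $\Lambda(\tau)>0$ such that, for $x,\bar x\in\mathcal H$,
$$\|g(x)-g(\bar x)\|>\tau\ \Longrightarrow\ \|g(x)-g(\bar x)\|\le\Lambda(\tau)\|x-\bar x\|. \tag{9}$$

We need one property of the line search: $f(x_k)$ is nonincreasing, and for every $\eta>0$ there is $\omega(\eta)>0$ such that
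$$w_k>\eta\ \Longrightarrow\ f(x_k)-f(x_{k+1})\ge\omega(\eta). \tag{E}$$
The next lemma is a form of the classical Zoutendijk argument.

**Lemma 2.5.** *Under Assumption 2.3, the standard Wolfe, Armijo, Armijo-like and exact searches have property (E). For the standard Wolfe search one may take*
$$\omega(\eta)=\vartheta(1-\sigma)\eta^2/\Lambda((1-\sigma)\eta).$$

**Proof.** All four searches decrease $f$, so $x_k\in\mathcal H$. Let $w_k>\eta$.

Condition (2) gives $\|y_k\|\ge y_k^Tu_k\ge(1-\sigma)w_k>(1-\sigma)\eta$. By (9), $\ell_k\ge(1-\sigma)\eta/\Lambda((1-\sigma)\eta)$. By (1), the decrease is at least $\vartheta\ell_kw_k$, which proves the Wolfe case.

For the other searches, choose $r\in(0,\eta/2]$ such that $\|g(x+s)-g(x)\|\le(1-\vartheta)\eta/2$ for $x\in\mathcal H$ and $\|s\|\le r$. For $0<\ell\le r$,
$$f(x_k+\ell u_k)-f(x_k)\le-\ell\max\{\vartheta w_k,\eta/2\}.$$
Thus every trial step of length at most $r$ satisfies both (1) and (3). The first trial has length $\|d_k\|\ge\|g_k\|\ge w_k>r$. Hence backtracking gives $\ell_k>\rho r$ and a decrease of at least $\vartheta\rho^2r^2$. The exact search decreases $f$ at least as much. $\square$

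The following is a polygonal version of the inequality of Fáry (1950) between length and total curvature.

**Lemma 2.6.** *If $x_i,\dots,x_j\in\mathcal H$, then $\sum_{k=i+1}^j(\ell_{k-1}-D\theta_k)\le D$.*

**Proof.** Let $P_k=u_k^T(x_k-x_i)$. Then $P_i=0$, $P_j\le D$, and
$$P_k-P_{k-1}=\ell_{k-1}+(u_k-u_{k-1})^T(x_k-x_i)\ge\ell_{k-1}-D\theta_k.\qquad\square$$

For $0<\epsilon<\|g_0\|$, define
$$\Lambda_0=\Lambda(\epsilon/30),\qquad R=\frac{11D\Lambda_0}{\epsilon},\qquad \zeta=e^{-2R-1},\qquad \Lambda_1=\Lambda(\epsilon\zeta/4),$$
$$\eta=\min\Big\{\frac{\epsilon}{6R},\ \frac{\zeta}{36R^2KD},\ \frac{\zeta\epsilon^3}{36R^2G^2\Lambda_1}\Big\}. \tag{10}$$
The set $\mathcal H$ contains a minimizer of $f$, where $g=0$. So (9) gives $\epsilon<\|g_0\|\le\Lambda_0D$, and hence $R>11$.

**Lemma 2.7.** *Let Assumption 2.3 hold. If $x_{k-1},x_k\in\mathcal H$, $\|g_{k-1}\|,\|g_k\|>\epsilon$ and $w_k\le\eta$, then*
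$$\log\frac{a_k}{a_{k-1}}\le\frac RD(\ell_{k-1}-D\theta_k)-1. \tag{11}$$

**Proof.** Write $\lambda=a_k/a_{k-1}$, $\ell=\ell_{k-1}$ and $Y=\|y_{k-1}\|$. From $a_j\ge1/w_j$, (6) and (8),
$$\frac{\|g_k\|}{\|d_k\|}\le\frac{w_k}\epsilon,\qquad \frac{b_k}{\|d_k\|}\le\frac{Y}{\epsilon\lambda},\qquad \Big(\frac{M_kc_k}{\|d_k\|}\Big)^2\le\frac{M_kp_k}{\|d_k\|^2}=\frac{M_kw_k}{\|d_k\|}\le\frac{K\ell w_k}{\lambda}. \tag{12}$$
By (6) and the definition of $M_k$, we have $b_kc_k^2\le p_kp_{k-1}/\ell$. Also $b_kp_{k-1}\le\|g_k\|Y\|d_{k-1}\|$. Consequently
$$\Big(\frac{b_kc_k}{\|g_k\|\|d_k\|}\Big)^2\le\frac{w_kY\|d_{k-1}\|}{\ell\|g_k\|\|d_k\|}\le\frac{G^2w_kY}{\epsilon^3\ell\lambda}. \tag{13}$$

The first inequality in (7) and (12) give
$$1\le\frac{w_k}{\epsilon}+\frac{Y}{\epsilon\lambda}+\sqrt{\frac{K\ell w_k}{\lambda}}.$$
The first term is below $1/4$. So the second is at least $1/4$ or the third is at least $1/2$, that is,
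$$\lambda\le4\max\{Y/\epsilon,\ K\ell w_k\}. \tag{14}$$
By (9), $Y\le\max\{\epsilon/30,\Lambda_0\ell\}$. By (10), $K\ell w_k\le\ell/D\le\Lambda_0\ell/\epsilon$. Thus $\lambda\le\max\{4/30,\,4\Lambda_0\ell/\epsilon\}$. Since $4/30<e^{-2}$, $\log x\le ex-2$ and $4e<11$, we obtain
$$\log\lambda\le R\ell/D-2. \tag{15}$$

**1st case:** $\lambda\le\zeta$. Since $\theta_k\le2$, we have $\log\lambda\le-2R-1\le-R\theta_k-1$, and (11) holds.

**2nd case:** $\lambda>\zeta$. By (10), $4K\ell w_k<\zeta$, so (14) forces $Y>\epsilon\zeta/4$. Then (9) gives $Y\le\Lambda_1\ell$. Inserting (12) and (13) into the second inequality in (7) yields
$$\frac{\theta_k}2\le\frac\eta\epsilon+\sqrt{\frac{G^2\Lambda_1\eta}{\epsilon^3\zeta}}+\sqrt{\frac{KD\eta}{\zeta}}\le\frac{3}{6R}.$$
So $R\theta_k\le1$, and (11) follows from (15). $\square$

**Theorem 2.8.** *Let $f$ be continuously differentiable and let Assumption 2.3 hold. Let $t\ge0$, and let the line search have property (E), as the standard Wolfe search does. Then, for $0<\epsilon<\|g_0\|$,*
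$$N(\epsilon)\le(R+2+\log B)\frac{\Delta}{\omega(\eta)},\qquad B=1+\frac{2G}\epsilon+KDG. \tag{16}$$
*In particular, with tolerance zero, Algorithm 1 either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** Call an index $k<N(\epsilon)$ *productive* if $w_k>\eta$. By (E), there are at most $\Delta/\omega(\eta)$ productive indices. The index $0$ is productive because $w_0=\|g_0\|>\epsilon>\eta$.

Suppose that $i-1$ is productive and that $i,\dots,j<N(\epsilon)$ are not. By (7), (8) and $c_i\le G$,
$$a_i\le\frac1\epsilon+\frac{2G/\epsilon+KDG}{w_{i-1}}\le\frac B\eta,\qquad\text{while}\qquad a_j\ge\frac1{w_j}\ge\frac1\eta.$$
Summing (11) over $k=i+1,\dots,j$ and applying Lemma 2.6 gives
$$-\log B\le\log(a_j/a_i)\le R-(j-i).$$
Each productive index is therefore followed by at most $R+1+\log B$ consecutive unproductive ones. This proves (16). The last assertion follows because $N(\epsilon)$ is finite for every $\epsilon>0$. $\square$

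**Corollary 2.9.** *Under Assumptions 2.3 and 2.4 and the standard Wolfe conditions, as $\epsilon\to0$,*
$$\log N(\epsilon)\le C_\nu D(L/\epsilon)^{1/\nu}+O(\log(1/\epsilon)),\qquad C_\nu=\frac{11(1+\nu)30^{1/\nu}}{15\nu^2}.$$
*The implied constant depends only on $\nu,L,D,\Delta,t,\vartheta,\sigma$. For a Lipschitz gradient the leading term is $44LD/\epsilon$.*

**Proof.** We may take $G=LD^\nu$ and $\Lambda(\tau)=L^{1/\nu}\tau^{1-1/\nu}$. Then $R=\frac{11}{30}D(30L/\epsilon)^{1/\nu}$, and $R$, $K$, $B$ are bounded by powers of $1/\epsilon$. By (10), $\log(1/\eta)\le2R/\nu+O(\log(1/\epsilon))$. Lemma 2.5 gives $\omega(\eta)=\vartheta((1-\sigma)/L)^{1/\nu}\eta^{1+1/\nu}$. Substitute these into (16). $\square$

Section 3 shows that this exponential growth is real. We now show that it disappears under two other line searches.

**Theorem 2.10.** *Let Assumptions 2.3 and 2.4 hold with $\nu=1$, and let the steps satisfy the strong Wolfe conditions. Then $N(\epsilon)=O(\epsilon^{-4}+t\epsilon^{-8})$ for $0<\epsilon\le1$, with a constant depending only on $L,D,\Delta,\vartheta,\sigma$.*

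**Proof.** Let $N=N(\epsilon)$, which is finite by Theorem 2.8, and assume $N\ge2$. Take $G=LD$ and put
$$Q=\frac1\epsilon+\frac{2G}{\epsilon^2}+KD=O(\epsilon^{-2}+t\epsilon^{-6}),\qquad A=\frac{(2-\sigma)L}{1-\sigma}.$$
The line search gives $c_{k+1}\le w_k$, $(1-\sigma)w_k\le L\ell_k$ and $\sum\ell_kw_k\le\Delta/\vartheta$. For $0\le k\le N-2$, inequalities (7) and (8) then yield
$$\theta_{k+1}\le2Qw_{k+1},\qquad \frac{w_k}{w_{k+1}}\le w_ka_{k+1}\le\mu_k:=\frac{A\ell_k}\epsilon+K\ell_kw_k. \tag{17}$$

Set $\xi_k=Qw_k$. Since $\xi_{k+1}\ge\xi_k/\mu_k$ and $\log x\le x-1$,
$$\log\frac{1+\xi_k}{1+\xi_{k+1}}\le\frac{(\mu_k-1)\xi_k}{\mu_k+\xi_k}\le\frac{(\mu_k-1)\xi_k}{1+\xi_k}.$$
The last step holds for either sign of $\mu_k-1$. Sum over $k$ and use $\mu_k\xi_k/(1+\xi_k)\le(AQ/\epsilon+K)\ell_kw_k$ to get
$$\sum_{k=0}^{N-2}\frac{\xi_k}{1+\xi_k}\le\log(1+QG)+\Big(\frac{AQ}\epsilon+K\Big)\frac\Delta\vartheta=O(Q/\epsilon).$$
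As $\theta_k\le2\min\{1,\xi_k\}\le4\xi_k/(1+\xi_k)$, we have $\sum_{k=1}^{N-1}\theta_k=O(Q/\epsilon)$. By Lemma 2.6, $\sum_{k=0}^{N-2}\ell_k=O(Q/\epsilon)$.

Finally, (17) gives $1+\log(w_k/w_{k+1})\le\mu_k$. Since $w_0>\epsilon$ and $w_{N-1}\le G$, summation gives
$$N-1\le\log(G/\epsilon)+\sum_{k=0}^{N-2}\mu_k=O(Q/\epsilon^2).\qquad\square$$

The last result of this section does not use Assumption 2.3.

**Theorem 2.11.** *Let $g$ be $L$-Lipschitz on $\mathbb R^n$, let $f(x_0)-\inf f\le\Delta<\infty$, and use the Armijo-like search. Then $N(\epsilon)=O(\epsilon^{-2}+\sqrt t\,\epsilon^{-4})$ for $0<\epsilon\le1$, with a constant depending only on $L,\Delta,\vartheta,\rho$.*

**Proof.** By the descent lemma, $\|g_k\|\le G:=\sqrt{2L\Delta}$, and every trial step of length at most $w_k/(L+\vartheta)$ satisfies (3). Since $\|d_k\|\ge w_k$, it follows that $\ell_k\ge\min\{1,\rho/(L+\vartheta)\}w_k$. Also $\sum\ell_k^2\le\Delta/\vartheta$.

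Let $N\le N(\epsilon)$ be a positive integer and let $k\le N-2$. By (6), $p_{k+1}\ge2\|g_{k+1}\|c_{k+1}\sqrt{M_{k+1}}$. Together with (7) and (8), this gives
$$\frac{w_k}{w_{k+1}}\le\frac{w_k+L\ell_k}\epsilon+\frac{w_k\sqrt{M_{k+1}}}{2\|g_{k+1}\|}\le\frac{w_k+L\ell_k}\epsilon+\frac{\sqrt{\ell_kw_k}}2\Big(\frac{\sqrt2}\epsilon+\frac{\sqrt t\,L\ell_k}{\epsilon^4}\Big).$$
So there is a constant $A=A(L,\vartheta,\rho)$ with
$$1+\log\frac{w_k}{w_{k+1}}\le\frac{A\ell_k}\epsilon+\frac{A\sqrt t\,\ell_k^2}{\epsilon^4}\le\frac12+\Big(\frac{A^2}{2\epsilon^2}+\frac{A\sqrt t}{\epsilon^4}\Big)\ell_k^2.$$
Summing over $k$ gives
$$\frac{N-1}2\le\log\frac G\epsilon+\Big(\frac{A^2}{2\epsilon^2}+\frac{A\sqrt t}{\epsilon^4}\Big)\frac\Delta\vartheta.\qquad\square$$

## 3. Worst-case examples

This section shows that Corollary 2.9 is sharp up to the constant $C_\nu$.

**Theorem 3.1.** *For each $\nu\in(0,1]$ there is $\kappa_\nu>0$ with the following property. Let $L,D>0$, $t\ge0$ and $0<\vartheta<\sigma<1$. For every sufficiently small $\epsilon>0$ there are $f\in C^1(\mathbb R^3)$, a starting point, and steplengths satisfying (1) and (2), such that:*

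1. *$g$ is $\nu$-Hölder continuous on $\mathbb R^3$ with constant $L$;*
2. *the initial level set has diameter at most $D$, and the initial value exceeds $\min f$ by at most $\kappa_\nu^{-1}\epsilon(\epsilon/L)^{1/\nu}$;*
3. *$N(\epsilon)\ge\exp\big(\kappa_\nu D(L/\epsilon)^{1/\nu}\big)$.*

The iterates wind around a hexagonal helix of exponentially small pitch. Along each side the gradient alternates in sign, which makes $w_k$ exponentially small. Two steps that violate the strong Wolfe conditions then turn the corner.

Prescribing an orbit and then interpolating a function is a standard approach (Powell, 1984; Dai, 2002). The planar orbit in Step 1 appears in Diao (2026), where it escapes to infinity. The corner steps, which keep the path bounded, are specific to NMLS.

**Proof.** Let $C_0$ be an absolute constant, fixed in Step 3. Put $\Gamma=2\epsilon$ and $h=(C_0\Gamma/L)^{1/\nu}$, and let $q$ be the largest even integer not exceeding $D/(16h)$. Set
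$$r=(2/3)^{q/16},\qquad\delta=r^4,\qquad N=q\lfloor1/r\rfloor,\qquad\ell=h\sqrt{1+r^2}.$$

All estimates below are for small $\epsilon$, and constants in $O(\cdot)$ are absolute. We write $X\lesssim Y$ if $X\le Cq^CY$ with $C$ depending only on $\nu,L,D,t$. We write $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$. Thus $\Gamma\asymp h\asymp\ell\asymp1$. Since $r$ is exponentially small in $q$, the relation $X\lesssim r^a$ implies $X\le r^{a'}$ for any fixed $a'<a$.

Let $z=(0,0,1)$ and
$$e_j=\big(\cos\tfrac{j\pi}3,\sin\tfrac{j\pi}3,0\big),\qquad m_j=\big(-\sin\tfrac{j\pi}3,\cos\tfrac{j\pi}3,0\big),\qquad E_j=\frac{e_j+rz}{\sqrt{1+r^2}}.$$
For each $j$, the vectors $E_j$ and $m_j$ are orthonormal.

We index the run by $-q\le k\le N$, so that it starts at $x_{-q}$. We shall choose vectors $g_k$ with $\|g_k\|=\Gamma$ and $g_k^Tu_{k-1}\ge0$. The directions are then given by $d_{-q}=-g_{-q}$ and (5), and the points by $x_{k+1}=x_k+\ell u_k$ and $x_0=0$. Equal gradient norms give $\|y_{k-1}\|^2=2g_k^Ty_{k-1}$, so
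$$M_k=b_k\ell\Big(\frac1{p_{k-1}}+\frac{2t}{p_{k-1}^3}\Big)\asymp\frac{b_k}{p_{k-1}},\qquad p_k=\Gamma^2+M_kc_k^2. \tag{18}$$

**Step 1: the approach.** Let $v(\psi)=E_0\cos\psi+m_0\sin\psi$. For $-q\le k\le0$ put
$$\varphi_k=\frac{\pi}{2^{k+q+1}},\qquad\psi_k=(-1)^k\frac{\varphi_k}3,\qquad g_k=\Gamma v\big(\psi_k-(-1)^k(\tfrac\pi2+\varphi_k)\big).$$
We claim that $u_k=v(\psi_k)$, and hence $w_k=\Gamma\sin\varphi_k$. This holds for $k=-q$. Suppose it holds for $k-1$. Since $\psi_k-\psi_{k-1}=(-1)^k\varphi_k$, we have $g_k=\Gamma v(\psi_{k-1}-(-1)^k\pi/2)$. So $g_k^Tu_{k-1}=0$ and $g_k^Tg_{k-1}=-\Gamma^2\cos\varphi_{k-1}$. Therefore
$$b_k=\Gamma\frac{1+\cos\varphi_{k-1}}{\sin\varphi_{k-1}}=\Gamma\cot\varphi_k.$$
The direction $d_k=-g_k+b_ku_{k-1}$ thus has angle $\psi_{k-1}+(-1)^k\varphi_k=\psi_k$, as claimed.

In particular, the following holds for $j=0$:
$$\|u_{jq}-E_j\|\le\delta,\qquad w_{jq}\le\delta,\qquad g_{jq}=-\Gamma m_j+O(\Gamma r). \tag{19}$$

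**Step 2: one side of the helix.** Assume (19) for $j$, and write $k=jq+i$. For $1\le i\le q-1$, let $\hat m_k$ be the normalized projection of $(-1)^{i-1}m_j$ onto $u_{k-1}^\perp$.

*Straight steps, $1\le i\le q-2$.* Choose $g_k=\Gamma\hat m_k$, so that $c_k=0$ and $p_k=\Gamma^2$. Suppose that
$$\|u_{k-1}-E_j\|\le(1+4/\Gamma)\delta. \tag{20}$$
Then $\hat m_k=(-1)^{i-1}m_j+O(r)$, so $g_k^Ty_{k-1}\ge\frac32\Gamma^2$. Since $\|d_k\|\ge b_k$, we obtain
$$w_k\le\Gamma^2/b_k\le\tfrac23w_{k-1},\qquad\theta_k\le2\Gamma/\|d_k\|=2w_k/\Gamma.$$
These turns add up to at most $4\delta/\Gamma$. By induction, (20) holds up to $i=q-1$, and $w_{jq+q-2}\le(2/3)^{q-2}\delta\lesssim\delta^5$.

*Preparatory step, $i=q-1$.* Choose
$$g_k=\Gamma\big(\sqrt{1-\delta^2}\,\hat m_k+\delta u_{k-1}\big)=\Gamma m_j+O(\Gamma r).$$
Then $c_k=\Gamma\delta$ and $g_k^Ty_{k-1}\ge\frac32\Gamma^2$, so $b_k\gtrsim\delta^{-5}$. As $p_{k-1}=\Gamma^2$, (18) gives $M_k\asymp b_k$ and $p_k\asymp\delta^2b_k$. By (5), $\|d_k-b_ku_{k-1}\|\lesssim\delta b_k$, so $\|d_k\|\asymp b_k$. Hence
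$$\|u_k-E_j\|\lesssim\delta,\qquad w_k\asymp\delta^2,\qquad p_k\gtrsim\delta^{-3}. \tag{21}$$

*Corner step, $i=q$.* Put $\lambda=u_{k-1}^TE_{j+1}$ and $\bar v=u_{k-1}-\lambda E_{j+1}$, and choose $g_k=\Gamma\bar v/\|\bar v\|$. By (21), $u_{k-1}=e_j+O(r)$. Since $e_j=\frac12e_{j+1}-\frac{\sqrt3}2m_{j+1}$, it follows that
$$\lambda=\tfrac12+O(r),\qquad g_k=-\Gamma m_{j+1}+O(\Gamma r).$$
Then $g_k^Ty_{k-1}=(\frac32+O(r))\Gamma^2$. By (18) and (21), $b_k\gtrsim\delta^{-2}$ and $M_k\lesssim\delta^3b_k$. Moreover $c_k=\Gamma\|\bar v\|>0$ and $c_kg_k/\Gamma^2=\bar v$, so (5) becomes
$$d_k=\lambda b_kE_{j+1}-g_k-M_kc_ku_{k-1}.$$
The last two terms have norm $\lesssim\delta^2b_k$. Therefore $\|d_k\|\asymp b_k$ and $\|u_k-E_{j+1}\|\lesssim\delta^2$. By (18), also $w_k\lesssim\delta^2$.

This proves (19) for $j+1$. No constant grows with $j$. The first two bounds in (19) have been recovered with room to spare, and the third came only from $u_{k-1}=e_j+O(r)$.

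For $0\le k\le N$ and $j=\lfloor k/q\rfloor$, we have now shown that
$$\|u_k-E_j\|\lesssim\delta,\qquad w_k\le\delta,\qquad g_k=\hat g_k+O(\Gamma r),\quad\text{where }\hat g_k:=(-1)^{k+1}\Gamma m_j. \tag{22}$$

**Step 3: the function.** Define values by $f_0=0$ and $f_{k+1}=f_k-\ell w_k$ for $-q\le k<N$. Define reference points by $X_0=0$ and $X_{k+1}=X_k+h(e_{\lfloor k/q\rfloor}+rz)$ for $k\ge0$. From Step 1, (22) and $N\delta\le qr^3$,
$$f_k=O(\Gamma h)\quad(k<0),\qquad\qquad|f_k|+\|x_k-X_k\|\lesssim r^3\quad(k\ge0). \tag{23}$$

Let $\Pi$ be the orthogonal projection onto $z^\perp$. The points $\Pi X_k$ and the vectors $\hat g_k\in z^\perp$ have period $6q$. The $6q$ points $\Pi X_k$ are at mutual distance at least $h$. They lie on the regular hexagon with centre $qhe_1$ and vertex $0$, and hence in the half-space $e_1^Tx\ge0$.

For $k<0$ we have $\psi_k\in[-\pi/12,\pi/6]$, so
$$e_1^Tu_k=\cos(\psi_k-\pi/3)+O(r^2)\ge1/4.$$
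The points $x_k$ with $k<0$ are therefore at distance at least $h/4$ from each other and from all the lines $X_i+\mathbb Rz$.

Fix a smooth $\chi:\mathbb R^3\to[0,1]$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$. Set
$$F_0(x)=\sum_{k=0}^{6q-1}\chi\Big(\frac{10\,\Pi(x-X_k)}h\Big)\hat g_k^T(x-X_k)+\sum_{k=-q}^{-1}\chi\Big(\frac{10(x-x_k)}h\Big)\big(f_k+g_k^T(x-x_k)\big).$$
The terms have disjoint supports. For $k<0$, $F_0$ has value $f_k$ and gradient $g_k$ at $x_k$. For $0\le k\le N$, periodicity and (23) give $\nabla F_0(x_k)=\hat g_k$ and $|F_0(x_k)|\lesssim r^3$. We correct the remaining errors with
$$F_1(x)=\sum_{k=0}^N\chi\Big(\frac{x-x_k}{hr}\Big)\big(f_k-F_0(x_k)+(g_k-\hat g_k)^T(x-x_k)\big).$$
The points $X_k$ are at mutual distance at least $\min\{h,6qhr\}=6qhr$. By (23), the terms of $F_1$ have disjoint supports, and these supports contain no $x_k$ with $k<0$. Hence $F=F_0+F_1$ satisfies $F(x_k)=f_k$ and $\nabla F(x_k)=g_k$ for all $-q\le k\le N$.

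In $F_1$, the constant terms are $\lesssim r^3$, and so are at most $\Gamma hr^2$ in absolute value. The linear coefficients are $O(\Gamma r)$, and the supports have radius $hr$. Together with the evident bounds for $F_0$, this gives, on all of $\mathbb R^3$,
$$F=O(\Gamma h),\qquad\nabla F=O(\Gamma),\qquad\nabla^2F=O(\Gamma/h).$$
So, for an absolute constant $C$,
$$\|\nabla F(x)-\nabla F(\bar x)\|\le C\Gamma\min\Big\{1,\frac{\|x-\bar x\|}h\Big\}\le\frac{CL}{C_0}\|x-\bar x\|^\nu.$$
We fix $C_0=2C$. Finally, let
$$f=F+\Phi,\qquad\Phi(x)=\kappa L\max\{\|x\|-D/4,\,0\}^{1+\nu}.$$
Here $\kappa>0$ is a constant small enough that $\nabla\Phi$ has $\nu$-Hölder constant at most $L/2$. This proves assertion 1.

All iterates satisfy $\|x_k\|\le4qh\le D/4$, so adding $\Phi$ does not change the values or gradients there. If $f(x)\le f(x_{-q})$, then $\Phi(x)=O(\Gamma h)$, which implies $\|x\|\le D/2$ for small $\epsilon$. Also $f(x_{-q})-\min f=O(\Gamma h)$. This proves assertion 2 when $\kappa_\nu$ is small enough.

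**Step 4: the line search.** With $\alpha_k=\ell/\|d_k\|$ we have
$$f(x_{k+1})-f(x_k)=\alpha_kg_k^Td_k<0,\qquad g_{k+1}^Td_k\ge0.$$
So (1) and (2) hold, and the constructed points are iterates of Algorithm 1 on $f$. All of them have gradient norm $2\epsilon$. Hence $N(\epsilon)\ge N\ge(3/2)^{q/16}$. Since $q\ge D/(17h)$ for small $\epsilon$, assertion 3 follows. $\square$

**Remark 3.2.** For $\nu=1$, the initial gap in Theorem 3.1 is $O(\epsilon^2/L)$. Each Wolfe step of steepest descent from a point with $\|g\|>\epsilon$ decreases $f$ by at least $\vartheta(1-\sigma)\epsilon^2/L$. On these functions, steepest descent therefore stops after a number of iterations bounded independently of $\epsilon$.

**Remark 3.3.** In Theorem 2.8, Assumption 2.3 cannot be replaced by boundedness of $f$ from below. Continue the formulas of Step 1 for all $k\ge-q$, and use only terms of the second kind in $F_0$. The values $f_k$ stay bounded, so the result is a bounded function with a Lipschitz gradient. On it NMLS takes strong Wolfe steps with $\|g_k\|=\Gamma$ forever. Diao (2026) proved such nonconvergence for a broad class of methods, using this orbit.

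## 4. Conclusions

With standard Wolfe steps, NMLS satisfies $\liminf\|g_k\|=0$ on every continuously differentiable function with a bounded initial level set. For $\nu$-Hölder gradients, its worst-case iteration count is $\exp(\Theta(D(L/\epsilon)^{1/\nu}))$, already in three variables. The lower bound is a worst case over functions, which may depend on $\epsilon$, and over all steps that the standard Wolfe conditions accept. It does not describe a particular implementation of the search.

For Lipschitz gradients and bounded level sets, the strong Wolfe conditions make the count polynomial, so the two forms of the Wolfe conditions are exponentially separated for this method. We do not claim that the exponents in Theorems 2.10 and 2.11 are optimal.
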